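# Mixed Volumes, Abadie's Constraint Qualification, and the Frequency of Strong Unicity

Claude

*Autonomous unpublished manuscript*

We measure how often the best Chebyshev approximation of an $\mathbb R^m$-valued function ($m\ge2$) on $r$ points from a subspace $G$ of real dimension $n<r$ is strongly unique. Functions are counted by volume in the unit ball of the quotient by $G$. If $G$ is complex-linear, or takes every component from one and the same space, the proportion is at most $\exp(-n^2/(48r))$. If $G$ is also a Haar subspace, then for all remaining functions outside $G$ Abadie's constraint qualification fails and the order 2 of strong unicity cannot be lowered. The rate $n^2/r$ is sharp: for complex polynomials on the roots of unity the proportion is at least $16^{-n^2/r}$.

## 1. INTRODUCTION

Let $I=\{1,\dots,r\}$ and $m\ge2$. We give the space $C(I,\mathbb R^m)$ of all functions from $I$ to $\mathbb R^m$ the norm
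$$\|f\|:=\max_{i\in I}\|f(i)\|_2 .$$
Complex-valued functions correspond to $m=2$. Let $G$ be a subspace of real dimension $n\ge1$, and let $P_G(f)$ be the set of best approximations to $f$ from $G$. This set is *Hausdorff strongly unique of order $\alpha\ge1$* if, for some $\gamma>0$,
$$\|f-g\|^\alpha\ge\operatorname{dist}(f,G)^\alpha+\gamma\operatorname{dist}(g,P_G(f))^\alpha\qquad\text{for } g\in G.\tag{1}$$
The word "Hausdorff" is dropped when $P_G(f)$ has one element, and the order is 1 unless another is named.

We call $G$ a *Haar subspace* if its restrictions satisfy
$$\dim G|_J=\min\{n,m|J|\}\qquad\text{for } J\subset I.\tag{2}$$
This is the condition of Zukhovitskii and Stechkin [20], and it makes best approximations unique. For real-valued functions, Newman and Shapiro [17] showed that the Haar condition gives strong unicity for every $f$. For complex-valued [17] and vector-valued functions [5] it gives strong unicity of order 2, and order 1 can fail [10].

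Bartelt and Li [6] determined when order 1 holds. They viewed $P_G(f)$ as the solution set of the convex quadratic system
$$\|f(i)-g(i)\|_2^2-\operatorname{dist}(f,G)^2\le0\qquad\text{for } i\in I.\tag{3}$$
For $f\notin G$, they proved that $P_G(f)$ is Hausdorff strongly unique exactly when (3) satisfies Abadie's constraint qualification. The latter means that at each solution the gradients of the active constraints generate the normal cone of the solution set.

One might hope to improve on this by showing that the qualification holds for most $f$, so that order 2 would be needed only in exceptional cases. The purpose of this paper is to find out how far that is true.

Both kinds of strong unicity depend only on the coset $f+G$ and are unaffected by scaling. We therefore choose $f+G$ **uniformly at random in the unit ball of the quotient space** $C(I,\mathbb R^m)/G$. All statements about a random $f$ refer to this distribution. Put
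$$\sigma(G):=\mathbb P\big(P_G(f)\text{ is strongly unique}\big),\qquad \eta(G):=\mathbb P\big(\text{(3) satisfies Abadie's qualification}\big).$$
Both events are semialgebraic, hence measurable. We have $\sigma(G)\le\eta(G)$, with equality for Haar subspaces. Strong unicity at $f\notin G$ needs at least $n+1$ extreme points, so we assume throughout that $n<r$.

The earlier results known to us are qualitative. Gutknecht [13] studied the failure of strong unicity when there are too few extreme points. For complex Haar spaces, Blatt [7] related the density of the functions with a strongly unique best approximation to the number of isolated points of the domain; see also the survey [15]. Kobos and Lewicki [14] observe that order 1 is rarely found in complex spaces, and give situations in which order 2 is optimal. In conic programming, Amelunxen and Bürgisser [3] computed statistics of optimal solutions by integral geometry, but there the subspace is itself random. We know of no earlier quantitative estimate of $\sigma(G)$ for a general fixed $G$.

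Call $G$ *isotropic* if there is a group $\Gamma$ of orthogonal $m\times m$ matrices, transitive on the unit sphere, such that $Qg\in G$ for all $Q\in\Gamma$ and $g\in G$. Complex-linear subspaces are isotropic. So are the spaces $U\times\dots\times U$ with $U\subset C(I,\mathbb R)$. Our main result (Theorem 9) is that
$$\sigma(G)\le\exp\Big(-\frac{n^2}{48r}\Big)\qquad\text{for every isotropic }G.\tag{4}$$
In the opposite direction (Lemma 11 and Theorem 13),
$$\eta(G)\ge16^{-n^2/r}\qquad\text{if $G$ is invariant under a transitive group of permutations of }I.\tag{5}$$
Every Haar subspace satisfies the same lower bound after multiplication by a suitable positive weight.

For example, take the complex polynomials of degree less than $k$ on the $r$th roots of unity, with $r>2k$. Then
$$16^{-4k^2/r}\le\sigma(G)=\eta(G)\le e^{-k^2/(12r)}.$$
Strong unicity becomes possible at $r=2k+1$, but it does not become likely until $r$ is of order $k^2$.

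The reason is a birthday phenomenon. For Haar subspaces, $\sigma(G)$ is an explicit factor times the probability that $n$ indices, drawn from $I$ with weights given by mixed volumes, are all different (Theorem 4). This description also gives the exact maximum of $\sigma(G)$ over all subspaces (Corollary 5) and, for Haar subspaces, the exact distribution of the set of extreme points (Theorem 15).

## 2. MIXED VOLUMES VERSUS THE BEST APPROXIMATION PROBLEM

Volumes and orthogonality in $C(I,\mathbb R^m)$ refer to the inner product $\sum_i\langle f(i),g(i)\rangle$. Let $\Pi$ be the orthogonal projection onto $G^\perp$, a space of dimension $d:=mr-n$. We identify the unit ball of the quotient with
$$\Omega:=\{f\in G^\perp:\operatorname{dist}(f,G)\le1\}.$$
For $y\in\mathbb R^m$, let $\iota_iy$ be the function equal to $y$ at $i$ and to $0$ elsewhere. Let $A_iy$ be its orthogonal projection onto $G$, so that
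$$\langle A_iy,g\rangle=\langle y,g(i)\rangle\qquad\text{for } g\in G.\tag{6}$$
With $B$ the unit ball of $\mathbb R^m$, put $Y_i:=\Pi\iota_iB$ and $Z_i:=A_iB$. Then $\Omega=Y_1+\dots+Y_r$.

We recall some facts on compact convex sets in $\mathbb R^N$ from [18, Sections 5.1, 5.3, 7.3, 7.4]. The mixed volume $V$ is nonnegative, symmetric, continuous and Minkowski linear in each argument, and for $t_i\ge0$,
$$\operatorname{vol}_N\Big(\sum_it_iK_i\Big)=\sum_{i_1,\dots,i_N}V(K_{i_1},\dots,K_{i_N})\,t_{i_1}\cdots t_{i_N}.$$
Write $K[l]$ for $l$ copies of $K$, and $K|F$ for the orthogonal projection of $K$ onto $F$. With $\operatorname{vol}_0:=1$,
$$\frac{N!}{(N-l)!}V(K[N-l],[0,z_1],\dots,[0,z_l])=|z_1\wedge\dots\wedge z_l|\operatorname{vol}_{N-l}\big(K|\{z_1,\dots,z_l\}^\perp\big),\tag{7}$$
where the right side is read as $0$ for dependent vectors. Let $\mathcal C$ be a list of $N-l$ compact convex sets. The *Alexandrov–Fenchel inequality* says that $a_k:=V(K[k],K'[l-k],\mathcal C)$ satisfies $a_k^2\ge a_{k-1}a_{k+1}$. The *general Brunn–Minkowski theorem* says that $V(K[l],\mathcal C)^{1/l}$ is concave in $K$.

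Let $\kappa_k$ be the volume of the unit ball of $\mathbb R^k$, and put
$$v_l:=\binom ml\frac{\kappa_m}{\kappa_{m-l}}\qquad\text{for } 0\le l\le m.$$
Let $(y_{i1},\dots,y_{im})$, $i\in I$, be independent, uniformly distributed orthonormal bases of $\mathbb R^m$. The next lemma is a form of the classical formula for mixed volumes of zonoids.

LEMMA 1. *Let $T_i:\mathbb R^m\to\mathbb R^N$ be linear and let $K\subset\mathbb R^N$ be compact and convex. The polynomial $\operatorname{vol}_N(K+\sum_it_iT_iB)$ has degree at most $m$ in each variable. If $0\le a_i\le m$ and $l=\sum a_i\le N$, the coefficient of $\prod t_i^{a_i}$ is $\prod v_{a_i}$ times the expectation of the right side of* (7)*, formed with the vectors $T_iy_{ik}$, $k\le a_i$.*

*Proof.* The coefficient equals
$$\frac{N!}{(N-l)!\prod a_i!}\,V(K[N-l],T_1B[a_1],\dots,T_rB[a_r]).$$
If $\xi$ is a standard Gaussian vector in $\mathbb R^m$, the support function of $T_iB$ is $\sqrt{2\pi}$ times the expected support function of $[0,T_i\xi]$. By linearity and continuity of $V$, the coefficient is $(2\pi)^{l/2}/\prod a_i!$ times the expectation of (7) for the vectors $T_i\xi_{ik}$, $k\le a_i$, where the $\xi_{ik}$ are independent copies of $\xi$. This vanishes if some $a_i>m$.

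By Gram–Schmidt orthogonalization, $\xi_{i1}\wedge\dots\wedge\xi_{ia}$ is distributed as $y_{i1}\wedge\dots\wedge y_{ia}$ times the lengths of independent Gaussian vectors of dimensions $m,\dots,m-a+1$. In dimension $k$ the mean length is $k\kappa_k/(\sqrt{2\pi}\,\kappa_{k-1})$. The product of these means is $a!\,v_a(2\pi)^{-a/2}$, as required. ∎

For $j\in\{0,\dots,m\}^r$ with $\sum j_i=n$, define
$$\Delta(j):=\mathbb E\,\big|\det(A_iy_{ik}:i\in I,\ k\le j_i)\big|,$$
with the determinant taken in an orthonormal basis of $G$. Define also
$$u(j):=\Delta(j)\prod_iv_{j_i},\qquad w(j):=\Delta(j)\prod_i\frac{v_{m-j_i}}{\kappa_m},\qquad D(j):=\sum_i(j_i-1)_+ .$$
We regard $j$ as a sample of $n$ indices in which $i$ occurs $j_i$ times. Then $D(j)=n-|\operatorname{supp}j|$ counts the repetitions. We write $t^j$ for $\prod t_i^{j_i}$.

LEMMA 2. *For $t_i\ge0$,*
$$\operatorname{vol}_n\Big(\sum_it_iZ_i\Big)=\sum_ju(j)t^j,\tag{8}$$
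$$\operatorname{vol}_d\Big(\sum_it_iY_i\Big)=\kappa_m^r\sum_jw(j)\prod_it_i^{m-j_i}.\tag{9}$$
*Moreover, there is $c>0$, independent of $j$, such that*
$$c\,u(j)\le w(j)\le c\,m^{D(j)}u(j).\tag{10}$$

*Proof.* Formula (8) is Lemma 1 with $K=\{0\}$. The $mr$ functions $\iota_iy_{ik}$ are orthonormal. Their coordinates in an orthonormal basis adapted to $G\oplus G^\perp$ form an orthogonal matrix, and complementary minors of such a matrix have equal absolute values. Hence
$$|\det(\Pi\iota_iy_{ik}:k>j_i)|=|\det(A_iy_{ik}:k\le j_i)|.$$
Reversing the order of each random basis does not change its distribution, so Lemma 1 gives (9).

For (10), put
$$b_k:=\frac{\kappa_k}{\kappa_{k-1}}=\int_{-1}^1(1-x^2)^{(k-1)/2}\,dx,\qquad \rho_l:=(b_1b_m)^l\frac{\kappa_{m-l}}{\kappa_m\kappa_l}.$$
Then $w(j)=(b_1b_m)^{-n}u(j)\prod_i\rho_{j_i}$. Also $\rho_0=\rho_1=1$, and
$$\frac{\rho_{l+1}}{\rho_l}=\frac{b_1b_m}{b_{l+1}b_{m-l}}.$$
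The sequence $b_k$ is log-convex by Hölder's inequality, so this ratio is at least 1. The sequence decreases, $b_1=2$, and $b_m\ge\int_{-1}^1(1-|x|)^{m-1}dx=2/m$. So the ratio is at most $b_1/b_m\le m$. This proves (10). ∎

We write $\mathbb P_u$ and $\mathbb P_w$ for the probability distributions proportional to $u$ and $w$, and $\mathbb E_u$, $\mathbb E_w$ for the corresponding expectations.

*Remark.* The proof of Lemma 2 needs only $n<mr$. Complementary minors were used in the same way for projections of cubes in [16].

## 3. ABADIE'S CONSTRAINT QUALIFICATION VERSUS REPEATED INDICES

Let $E(e):=\{i\in I:\|e(i)\|_2=\|e\|\}$, and let $J(f)$ be the intersection of the sets $E(f-g)$ over $g\in P_G(f)$. We need the following results of Bartelt and Li.

LEMMA 3 [6, Theorems 4 and 14, Corollary 15]. *Let $f\notin G$, $g^*\in G$, $e=f-g^*$, and $x_i=A_ie(i)$. Then $g^*\in P_G(f)$ if and only if $0$ is in the convex hull of $\{x_i:i\in E(e)\}$. In that case the following statements hold.*

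(i) *$P_G(f)$ is strongly unique if and only if the convex cone generated by $\{x_i:i\in E(e)\}$ is $G$.*

(ii) *Hausdorff strong unicity of $P_G(f)$ and Abadie's qualification for* (3) *are each equivalent to the condition that $\max_{i\in J(f)}\langle x_i,g\rangle>0$ for every $g\in G$ that does not vanish identically on $J(f)$.*

*Remark.* If the condition in (ii) fails, then [6, (55) and (56)] give functions $g_t\in G$ and $c>0$ such that, as $t\downarrow0$,
$$\|f-g_t\|=\operatorname{dist}(f,G)+O(t^2),\qquad\operatorname{dist}(g_t,P_G(f))\ge ct.$$
So (1) then fails for every $\alpha<2$.

THEOREM 4. *For every subspace $G$,*
$$\sigma(G)\le\Phi(G)\le\eta(G),\qquad\text{where}\quad\Phi(G):=\frac{m(r-n)}{mr-n}\,\mathbb P_w(D=0).\tag{11}$$
*In particular, the three numbers are equal for a Haar subspace.*

*Proof.* We construct a set $\Omega'\subset\Omega$ of relative volume $\Phi(G)$ on which Abadie's qualification holds, and which contains almost every $f\in\Omega$ having a strongly unique best approximation.

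For nonempty $E\subset I$, let $M_E$ be the set of $e$ with $\|e\|=1$ and $E(e)=E$. It is a product of spheres and open balls. Its dimension is $mr-|E|$ and its total measure is $m^{|E|}\kappa_m^r$. Define
$$\psi(s,e):=s\,\Pi e\qquad\text{for } 0<s<1,\ e\in M_E.$$

Let $|E|=n+1$, $e\in M_E$, and $x_i=A_ie(i)$ for $i\in E$. Given $g^0\in G$, consider two conditions.

(a) Whenever $x_i$ lies in the span of a set of the other $x_k$, so does all of $A_i\mathbb R^m$.

(b) No proper subspace of $G$ spanned by some of the $x_i$ contains $g^0$.

Once the other values of $e$ are fixed, a violation of (a) puts $e(i)$ in one of finitely many proper subspaces of $\mathbb R^m$. So (a) holds for almost every $e$. For each $e$, (b) holds for almost every $g^0$. By Fubini's theorem we can fix $g^0$ so that (a) and (b) hold almost everywhere on each $M_E$ with $|E|=n+1$.

Call $e$ *regular* if (a) and (b) hold and the $x_i$ span $G$. Call a regular $e$ *positive* if $0$ lies in the convex hull of the $x_i$ and $g^0$ lies in the cone that they generate. Let $\Omega'$ be the set of all $\psi(s,e)$ with $e$ positive.

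*Step 1: sign changes.* For regular $e$ there is, up to a factor, exactly one relation $\sum_{i\in E}\theta_ix_i=0$. Let $S$ be its support and $L:=\operatorname{span}\{x_i:i\in S\}$. The $x_i$ with $i\in E\setminus S$ give a basis of $G/L$. By (b), no coordinate of $g^0+L$ in this basis is zero.

The $2^{n+1}$ substitutions $e(i)\mapsto\pm e(i)$, $i\in E$, preserve regularity. Exactly two choices of signs on $S$ put $0$ in the convex hull. For these choices, the vectors indexed by $S$ generate $L$ as a cone. Exactly one choice of signs on $E\setminus S$ then puts $g^0$ in the cone. Thus exactly two of the substitutions give a positive function. (Counting signs in this way goes back to Wendel [19].)

*Step 2: the qualification holds on $\Omega'$.* Let $e$ be positive, and take $\theta_i>0$ on $S$. By Lemma 3, $0\in P_G(e)$. Every $g\in P_G(e)$ satisfies $\|e(i)-g(i)\|_2\le1$, and so
$$2\langle x_i,g\rangle\ge\|g(i)\|_2^2\qquad\text{for } i\in E.\tag{12}$$
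Summing with weights $\theta_i$ shows that $g=0$ on $S$. Hence $S\subset J(e)$.

By (a) and (6), every $g\in G$ orthogonal to $L$ vanishes on $S$. Choose such a $g$ with $\langle x_i,g\rangle=1$ for $i\in E\setminus S$. For small $t>0$ we have $\|e-tg\|=1$ and $E(e-tg)=S$. Therefore $J(e)=S$.

Now suppose that $g\in G$ and $\langle x_i,g\rangle\le0$ for all $i\in S$. The relation forces equality for each such $i$, so $g\perp L$ and $g=0$ on $S$. By Lemma 3(ii), the qualification holds for $e$, and hence for $\psi(s,e)$.

*Step 3: $\psi$ is injective on the pairs with $e$ positive.* By Carathéodory's theorem and (b), $g^0$ is a combination, with positive coefficients, of $n$ linearly independent $x_i$. By (12), $\langle g^0,g\rangle>0$ for every nonzero $g\in P_G(e)$. Thus, among the elements of least norm in the coset $\psi(s,e)+G$, the function $se$ is the only one that maximizes $\langle g^0,\cdot\rangle$. So $\psi(s,e)$ determines $s$ and $e$.

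*Step 4: strongly unique functions.* Let $f\in\Omega$ have the strongly unique best approximation $g^*$, and suppose that $s:=\operatorname{dist}(f,G)\in(0,1)$. Then $f=\psi(s,e)$ with $e=(f-g^*)/s$, and $|E(e)|\ge n+1$ by Lemma 3(i).

If $|E|>n+1$, then $(0,1)\times M_E$ has dimension less than $d$, so its image is a null set. The pairs with $|E|=n+1$ that violate (a) or (b) also have a null image. For all other $f$ of this kind, Lemma 3 shows that $e$ is positive, so $f\in\Omega'$.

*Step 5: the volume of $\Omega'$.* Let $e$ be positive. Take orthonormal bases $\tau_1,\dots,\tau_{d-1}$ of the tangent space of $M_E$ at $e$, and $g^1,\dots,g^n$ of $G$. The Jacobian of $\psi$ is
$$s^{d-1}\,|\det(\tau_1,\dots,\tau_{d-1},e,g^1,\dots,g^n)|.$$
The normal space of $M_E$ has the orthonormal basis $\iota_ie(i)$, $i\in E$. Hence, up to sign, this determinant is that of the matrix of order $n+1$ with rows $(1,x_i)$. The cofactors of its first column give a relation among the $x_i$, so no two of them have opposite signs. The Jacobian is therefore $s^{d-1}\Theta(e)$, where
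$$\Theta(e):=\sum_{i\in E}|\det(x_k:k\in E\setminus\{i\})|.$$
The function $\Theta$ is invariant under sign changes, and it vanishes if the $x_i$ do not span $G$. By Steps 1 and 3,
$$\operatorname{vol}_d\Omega'=\frac{2^{-n}}d\sum_{|E|=n+1}\int_{M_E}\Theta=\frac{2^{-n}}d\,m^{n+1}\kappa_m^r\,(r-n)\sum_{D(j)=0}\Delta(j).$$
If $D(j)=0$, then $w(j)=(m/2)^n\Delta(j)$. By (9), $\operatorname{vol}_d\Omega=\kappa_m^r\sum_jw(j)$. The quotient of the two volumes is $\Phi(G)$. ∎

COROLLARY 5. *The maximum of $\sigma(G)$ over all $n$-dimensional subspaces of $C(I,\mathbb R^m)$ is $m(r-n)/(mr-n)$.*

*Proof.* The upper bound is in (11). Let $G$ consist of the functions $(p,0,\dots,0)$, where $p$ is a real polynomial of degree less than $n$. Each $A_i$ has rank one, so $\mathbb P_w(D=0)=1$. For regular $e$, condition (a) gives $x_i\ne0$, and so any $n$ of the $x_i$ are independent. Thus $S=E$, and by Lemma 3(i) every function in $\Omega'$ has a strongly unique best approximation. ∎

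## 4. FAILURE OF STRONG UNICITY IN ISOTROPIC SUBSPACES

We show first that isotropy makes the mean of $D$ large, and then that $D$ is unlikely to be far below its mean.

The first step needs an inequality opposite in direction to that of Alexandrov and Fenchel. The following lemma is a consequence of the restricted Zhang inequality of Alonso-Gutiérrez, González Merino, and Jiménez [2, Proposition 5.2]; see also [1, Theorem 1.3]. We include the short proof.

LEMMA 6. *Let $K\subset\mathbb R^n$ be a compact convex set with interior points, and let $F$ be a two-dimensional subspace. Suppose that $\operatorname{vol}_{n-1}(K|z^\perp)=b$ for every unit vector $z\in F$. Then*
$$\operatorname{vol}_n(K)\operatorname{vol}_{n-2}(K|F^\perp)\ge\frac{b^2}{2\pi}.$$

*Proof.* Put $a:=\operatorname{vol}_nK$ and $\varphi(z):=\operatorname{vol}_n(K\cap(K+z))$. By the Brunn–Minkowski inequality, $\varphi$ is log-concave. For a unit vector $z\in F$ and $t\ge0$,
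$$\varphi(tz)=\int_{K|z^\perp}(\ell(x)-t)_+\,dx,$$
where $\ell(x)$ is the length of the chord of $K$ over $x$. The right derivative at $t=0$ is $-b$, so $\varphi(tz)\le ae^{-bt/a}$. Hence $\int_F\varphi\le2\pi a^3/b^2$. On the other hand, Fubini's theorem and the Cauchy–Schwarz inequality give
$$\int_F\varphi=\int_{K|F^\perp}\operatorname{vol}_2\big(K\cap(x+F)\big)^2\,dx\ge\frac{a^2}{\operatorname{vol}_{n-2}(K|F^\perp)}.$$
Comparing the two estimates proves the lemma. ∎

LEMMA 7. *If $G$ is isotropic, then $\mathbb E_uD\ge n^2/(24r)$.*

*Proof.* We claim that
$$\mathbb P_u(j_i=1)^2\le20\,\mathbb P_u(j_i=2)\qquad\text{for } i\in I.\tag{13}$$
The group $\Gamma$ acts orthogonally on $G$, and (6) gives $A_kQ=QA_k$ for all $k\in I$ and $Q\in\Gamma$. Thus each $Z_k$ is $\Gamma$-invariant. By transitivity, $A_i$ is a multiple $\tau\ge0$ of an isometry. If $\tau=0$, then $j_i=0$ almost surely and (13) holds.

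Let $\tau>0$. Let $K$ be the sum of $\sum_{k\ne i}Z_k$ and the Euclidean ball of radius $\varepsilon>0$ in $G$. Since $K$ is $\Gamma$-invariant, $\operatorname{vol}_{n-1}(K|z^\perp)$ has the same value $b$ for all unit vectors $z\in A_i\mathbb R^m$. Write $\operatorname{vol}_n(K+tZ_i)=\sum c_lt^l$. By Lemma 1,
$$c_0=\operatorname{vol}_nK,\qquad c_1=v_1\tau b,\qquad c_2=v_2\tau^2\,\mathbb E\operatorname{vol}_{n-2}(K|F^\perp),$$
where $F$ is a random plane in $A_i\mathbb R^m$. Lemma 6 gives $c_0c_2\ge v_2c_1^2/(2\pi v_1^2)$.

Here $v_2=\pi(m-1)$. If $m=2$, then $v_1=\pi$. In general, $v_1$ is $\sqrt{2\pi}$ times the mean length of a standard Gaussian vector in $\mathbb R^m$, so $v_1^2\le2\pi m$. Thus $v_2/v_1^2\ge1/\pi$ for all $m\ge2$, and
$$c_1^2\le2\pi^2c_0c_2\le20c_0c_2.$$
By (8), $c_l\to\mathbb P_u(j_i=l)\sum_ju(j)$ as $\varepsilon\to0$. Since $\mathbb P_u(j_i=0)\le1$, this proves (13).

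For $l\ge2$ we have $l\le2(l-1)$. Therefore, by (13) and the Cauchy–Schwarz inequality,
$$n=\sum_i\mathbb E_uj_i\le\sum_i\mathbb P_u(j_i=1)+2\,\mathbb E_uD\le\sqrt{20r\,\mathbb E_uD}+2\,\mathbb E_uD.$$
If $\mathbb E_uD<n^2/(24r)$, the right side is less than $n(\sqrt{5/6}+1/12)<n$, a contradiction. ∎

The entropy inequality (14) below is due to Cryan, Guo, and Mousa [11] for strongly log-concave distributions on sets. We derive it for mixed volumes by the tangent-plane argument of Anari et al. [4]. The passage from (14) to a tail bound is the entropy method for self-bounding functions [8, Chapter 6].

LEMMA 8. *For every $G$ and $\lambda>0$,*
$$\mathbb E_ue^{-\lambda D}\le\exp\Big(-\frac{1-e^{-2\lambda}}2\,\mathbb E_uD\Big).$$

*Proof.* Let $\mu$ be the probability on $I^n$ proportional to $V(Z_{i_1},\dots,Z_{i_n})$. By (8), the vector of multiplicities of $(i_1,\dots,i_n)$ has the distribution $\mathbb P_u$. Let $\nu$ be the probability proportional to $e^{-\lambda D}\mu$. Both measures are symmetric, and they have the same support.

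Write $H(\nu|\mu):=\mathbb E_\nu\log(\nu/\mu)$ for relative entropy. Let $h_k$ be the $\nu$-average of the relative entropy of the conditional law of $i_k$ given $i_1,\dots,i_{k-1}$ under $\nu$, with respect to the same conditional law under $\mu$. By the chain rule, $H(\nu|\mu)=h_1+\dots+h_n$. We first prove that
$$H(\nu|\mu)\le nh_n.\tag{14}$$

Fix a sequence $i_1,\dots,i_{k-1}$ of positive probability, and put $l:=n-k+1$. Let $\mu'$ and $\nu'$ be the conditional laws of the last $l$ indices, and let $p$ and $q$ be their respective one-dimensional marginals. The polynomial $R(t):=\mathbb E_{\mu'}(t_{i_k}\cdots t_{i_n})$ is a positive multiple of
$$V\Big(Z_{i_1},\dots,Z_{i_{k-1}},\Big(\sum_it_iZ_i\Big)[l]\Big).$$
So $R^{1/l}$ is concave for $t\ge0$. At $(1,\dots,1)$ it has value 1 and gradient $p$. Hence $R(t)^{1/l}\le\sum p_it_i$.

Take $t_i=q_i/p_i$ on the support of $p$, and $t_i=0$ elsewhere. Then $R(t)\le1$, and Jensen's inequality gives
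$$lH(q|p)-H(\nu'|\mu')=\mathbb E_{\nu'}\log\frac{t_{i_k}\cdots t_{i_n}\,\mu'}{\nu'}\le\log R(t)\le0.$$
Averaging over $i_1,\dots,i_{k-1}$ yields $(n-k+1)h_k\le h_k+\dots+h_n$. Thus the arithmetic mean of $h_k,\dots,h_n$ is nondecreasing in $k$. This proves (14).

Next we estimate $h_n$. Given $i_1,\dots,i_{n-1}$, let $a$ be the conditional $\nu$-probability that $i_n$ equals one of these indices. On this event $D$ is larger by one than on its complement. The conditional relative entropy is therefore
$$-\lambda a+\log\big(1+a(e^\lambda-1)\big)\le a(e^\lambda-1-\lambda).$$
By symmetry, $n\,\mathbb E_\nu a$ is the expected number of positions whose index occurs more than once. That number of positions is at most $2D$. So (14) gives
$$H(\nu|\mu)\le2(e^\lambda-1-\lambda)\,\mathbb E_\nu D.$$

Finally, put $\Lambda(\lambda):=-\log\mathbb E_ue^{-\lambda D}$. Then $\Lambda'=\mathbb E_\nu D\ge0$ and $H(\nu|\mu)=\Lambda-\lambda\Lambda'$. It follows that
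$$\Lambda\le(2e^\lambda-2-\lambda)\Lambda'\le\tfrac12(e^{2\lambda}-1)\Lambda',$$
where the second inequality comes from comparing power series. Hence $\Lambda(\lambda)/(1-e^{-2\lambda})$ is nondecreasing. Its limit as $\lambda\downarrow0$ is $\frac12\mathbb E_uD$, which proves the lemma. ∎

THEOREM 9. *If $G$ is isotropic, then*
$$\sigma(G)\le\Phi(G)\le e^{-n^2/(48r)}.$$
*If $G$ is also a Haar subspace, then with probability at least $1-e^{-n^2/(48r)}$ the system* (3) *violates Abadie's constraint qualification and the least order of strong unicity of $P_G(f)$ is exactly* 2.

*Proof.* By (10), $\mathbb P_w(D=0)\le\mathbb P_u(D=0)$. Letting $\lambda\to\infty$ in Lemma 8 and using Lemma 7, we get $\mathbb P_u(D=0)\le e^{-n^2/(48r)}$. The first assertion now follows from Theorem 4.

For a Haar subspace, $\eta(G)=\sigma(G)$, and order 2 holds for every $f$ by [5]. When the qualification fails, no smaller order holds, by the remark after Lemma 3. ∎

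*Remark.* Three examples show the limits of Theorem 9.

(i) *The constant $1/48$ cannot be replaced by one larger than $1/4$.* Consider first the complex constants on $q\ge3$ points. Here $w(j)=1/(\pi q)$ for a repeated index, and $w(j)=2/(\pi q)$ for a pair of distinct indices. So $\mathbb P_w(D=0)=1-1/q$ and $\sigma=\eta=1-2/q$.

Now let $G_0$ consist of the complex functions that are constant on each of $k$ blocks of $q$ points. Then $n^2/r=4k/q$. The weights factor over the blocks, so
$$\Phi(G_0)=(1-1/q)^{k-1}(1-2/q).$$
The function $\Phi$ is continuous in $G$, and $G_0$ is a limit of complex Haar subspaces, for which $\sigma=\Phi$. Letting $k,q\to\infty$ proves the claim. We do not determine the best constant.

(ii) *The statement about Abadie's qualification needs the Haar condition.* For $G_0$, the distance is almost surely attained in just one block, and Lemma 3(ii) involves only that block. In each block the validity of the qualification is invariant under scaling, hence independent of the distance. Thus $\eta(G_0)=1-2/q$ for every $k$.

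(iii) *Isotropy cannot be omitted.* Haar subspaces close to the subspace in Corollary 5 have $\sigma(G)=\Phi(G)>1-n/r$.

## 5. BALANCED SUBSPACES AND SHARPNESS

DEFINITION 10. We call $G$ *balanced* if $\mathbb E_wj_i=n/r$ for every $i\in I$.

LEMMA 11. (i) *A subspace invariant under a transitive group of permutations of $I$ is balanced.*

(ii) *If $G$ is a Haar subspace, there is a positive function $\omega$ on $I$ such that $\omega G:=\{\omega g:g\in G\}$ is balanced.*

*Proof.* In (i), the group preserves $w$. So the numbers $\mathbb E_wj_i$, whose sum is $n$, are equal.

For (ii), note that replacing $G$ by $\omega G$ multiplies $w(j)$ by $\omega^j$ and by a constant independent of $j$. Write $n=mk+l$ with $0\le l<m$. By (2), the functions in $G$ that vanish at $k$ given points form an $l$-dimensional space, on which evaluation at any further point is injective. Hence $w(j)>0$ for every rearrangement $j$ of the vector $(m,\dots,m,l,0,\dots,0)$ with $k$ entries $m$. This vector is not constant, because $0<n<r$.

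Let $z\ne0$ satisfy $\sum z_i=0$. Over these rearrangements, the numbers $\langle j,z\rangle$ have mean zero and are not all equal, so their maximum is positive. Consequently $\sum_jw(j)e^{\langle j,z\rangle}$ tends to infinity as $z\to\infty$ in the hyperplane $\sum z_i=0$. At a minimum point in this hyperplane, all its partial derivatives are equal. Take $\omega_i=e^{z_i}$ at that point. ∎

For $0\le k\le r$, put
$$W_k(s):=\sum_{j:\ j_1,\dots,j_k\le1}w(j)s^j .$$
We compare these polynomials by Gurvits's capacity method [12], removing the repetitions of one index at a time. A related use of log-concave coefficients appears in [9].

LEMMA 12. *Let $1\le k\le r$, and fix $s_i>0$ for $i\ne k$. Write $W_{k-1}(s)=\sum_{l=0}^mc_ls_k^l$. Then $c_0c_{l+l'}\le c_lc_{l'}$ whenever $l,l'\ge0$ and $l+l'\le m$.*

*Proof.* Differentiate (9) $m-1$ times in each of $t_1,\dots,t_{k-1}$. Then put $t_i=1/(ms_i)$ for $i<k$, and $t_i=1/s_i$ for $i>k$. The right side becomes a positive multiple of $\sum_lc_lt_k^{m-l}$.

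Let $K:=\sum_{i\ne k}t_iY_i$ and $p:=d-(m-1)(k-1)$. Since $n<r$, we have $p\ge m$. The left side shows that, up to a common positive factor, $c_l$ equals
$$\binom p{m-l}V\big(Y_1[m-1],\dots,Y_{k-1}[m-1],Y_k[m-l],K[p-m+l]\big).$$
Add a ball of radius $\varepsilon$ to each of these sets. The resulting sequence is positive, and it is log-concave by the Alexandrov–Fenchel inequality and the log-concavity of the binomial coefficients. Such a sequence satisfies the asserted inequality. Now let $\varepsilon\to0$. ∎

THEOREM 13. *If $G$ is balanced, then*
$$\eta(G)\ge\Phi(G)\ge\Big(1-\frac nr\Big)4^{-n^2/r}\ge16^{-n^2/r}.$$

*Proof.* Put $\beta:=n/r\in(0,1)$ and
$$\gamma_k:=\inf_{s>0}\frac{W_k(s)}{(s_1\cdots s_r)^\beta}.$$
Since $G$ is balanced, Jensen's inequality gives $\gamma_0\ge\sum_jw(j)$. Taking $s=(1,\dots,1)$ gives $\gamma_r\le\sum_{D(j)=0}w(j)$. We prove by induction that
$$\gamma_k\ge4^{-\beta^2}\gamma_{k-1}>0\qquad\text{for } 1\le k\le r.\tag{15}$$

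Fix $s_i>0$ for $i\ne k$, and use the notation of Lemma 12, so that $W_k(s)=c_0+c_1s_k$. Since $\gamma_{k-1}>0$, letting $s_k\to0$ shows that $c_0>0$. Lemma 12 then gives $c_l\le c_0(c_1/c_0)^l$. Letting $s_k\to\infty$ now shows that $c_1>0$.

With $x:=c_1s_k/c_0$ and $c:=c_0(c_1/c_0)^\beta$, we obtain
$$\inf_{s_k>0}s_k^{-\beta}W_{k-1}(s)\le c\min_{0<x<1}\frac{x^{-\beta}}{1-x}=c\,\frac{(1+\beta)^{1+\beta}}{\beta^\beta},$$
$$\inf_{s_k>0}s_k^{-\beta}W_k(s)=c\min_{x>0}x^{-\beta}(1+x)=\frac c{\beta^\beta(1-\beta)^{1-\beta}}.$$
The logarithm of the quotient of the two right sides is
$$(1+\beta)\log(1+\beta)+(1-\beta)\log(1-\beta)=\sum_{l\ge1}\frac{\beta^{2l}}{l(2l-1)}\le\beta^2\log4.$$
Dividing by $\prod_{i\ne k}s_i^\beta$ and taking the infimum over the remaining variables proves (15).

It follows that $\mathbb P_w(D=0)\ge4^{-r\beta^2}=4^{-n^2/r}$. The first factor of $\Phi(G)$ in (11) is at least $1-\beta$. Finally, $-\log(1-\beta)/\beta$ increases with $\beta$, and $\beta\le n/(n+1)$. Hence
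$$-\log(1-\beta)\le\beta(1+1/n)\log(n+1)\le\beta n\log4,$$
that is, $1-n/r\ge4^{-n^2/r}$. ∎

Theorems 9 and 13 together locate the threshold.

COROLLARY 14. *If $G$ is a balanced isotropic Haar subspace, then*
$$16^{-n^2/r}\le\sigma(G)=\eta(G)\le e^{-n^2/(48r)}.$$
*Along any sequence of such subspaces, $\sigma(G)\to1$ if and only if $n^2/r\to0$, and $\sigma(G)\to0$ if and only if $n^2/r\to\infty$.*

*Remark.* By Lemma 11(i), the corollary applies to complex polynomials on the roots of unity, and to $\mathbb R^m$-valued trigonometric polynomials on equally spaced points of the circle. By Lemma 11(ii), it applies to every isotropic Haar subspace after a suitable weighting. Neither constant depends on $m$.

## 6. EXTREME POINTS VERSUS REPEATED INDICES

For a Haar subspace, $J(f)$ is the set of extreme points of the error of the unique best approximation. The weights $w$ determine its whole distribution.

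THEOREM 15. *Let $G$ be a Haar subspace. Draw $j$ from $\mathbb P_w$, and then draw $i\in I$ with probability $(m-j_i)/d$. Then $J(f)$ has the same distribution as $\operatorname{supp}j\cup\{i\}$.*

*Proof.* By inclusion and exclusion, it suffices to show that the two random sets lie in any given $J\subset I$ with the same probability. That is, we must prove
$$\mathbb P(J(f)\subset J)=\frac{m|J|-n}d\,\mathbb P_w(\operatorname{supp}j\subset J).\tag{16}$$
If $m|J|\le n$, the right side is zero. So is the left side, by Lemma 3, because $G|_J=C(J,\mathbb R^m)$.

Let $m|J|>n$. Then restriction to $J$ is injective on $G$, and $G|_J$ is a Haar subspace. Normalize Lebesgue measure on $C(J,\mathbb R^m)$ so that the unit ball has measure 1. Give $G|_J$ the image of Euclidean volume on $G$, and let $\lambda_J$ be the quotient measure on $C(J,\mathbb R^m)/G|_J$.

Apply (9) on $J$. If the restrictions of an orthonormal basis of $G$ span a parallelepiped of volume $a$, then the weights for $G|_J$ are $w(j)/a$, while $\lambda_J$ is $a\kappa_m^{-|J|}$ times Euclidean volume. So the unit ball $\Omega_J$ of this quotient satisfies
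$$\lambda_J(\Omega_J)=\sum_{\operatorname{supp}j\subset J}w(j).\tag{17}$$

The space $(G|_J)^\perp\times C(I\setminus J,\mathbb R^m)$ is a complement of $G$. In these coordinates, $\lambda_I$ is the product of $\lambda_J$ and the normalized Lebesgue measure on the second factor.

Let $g_J\in G$ be the best approximation to $f$ on $J$, and let $s$ be its error on $J$. Both depend only on the first coordinate. For $f\notin G$, Lemma 3 and uniqueness on $J$ show that $J(f)\subset J$ if and only if
$$\|f(i)-g_J(i)\|_2<s\qquad\text{for all } i\notin J.$$
In that case $\operatorname{dist}(f,G)=s$. The cosets in $\Omega_I$ with $J(f)\subset J$ therefore have $\lambda_I$-measure
$$\int_{\Omega_J}s^{m(r-|J|)}\,d\lambda_J=\frac{m|J|-n}{d}\,\lambda_J(\Omega_J),$$
since $s$ is the norm in a space of dimension $m|J|-n$. Dividing by $\lambda_I(\Omega_I)$ and using (17) gives (16). ∎

Let $\delta(f):=n+1-|J(f)|$ be the number of extreme points by which $f$ falls short of the $n+1$ required for strong unicity. For fixed $m$ and balanced isotropic Haar subspaces, its mean has the exact order $n^2/r$.

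COROLLARY 16. *Let $G$ be a Haar subspace.*

(i) *If $G$ is isotropic, then for $k\ge0$,*
$$\mathbb P(\delta(f)\le k)\le(2m)^ke^{-n^2/(64r)},\qquad\text{and}\qquad\mathbb E\,\delta(f)\ge\frac{n^2}{64\,r\log(2m)}.$$

(ii) *If $G$ is balanced, then $\mathbb E\,\delta(f)\le n(n+1)/r$.*

*Proof.* In the model of Theorem 15, $\delta=D+1$ if $i\in\operatorname{supp}j$, and $\delta=D$ otherwise.

(i) By (10), Lemma 8 with $\lambda=\log2$, and Lemma 7,
$$\mathbb E\,(2m)^{-\delta}\le\mathbb E_w(2m)^{-D}\le\mathbb E_u2^{-D}\le e^{-n^2/(64r)}.$$
Markov's and Jensen's inequalities give the two assertions.

(ii) Fix an index $k$ and put $p_l:=\mathbb P_w(j_k=l)$. After renumbering $I$, Lemma 12 applied to $W_0$ gives $p_0p_{l+l'}\le p_lp_{l'}$. Summing over $l'$ gives $p_0\,\mathbb P_w(j_k\ge l)\le p_l$, or equivalently
$$\mathbb P_w(j_k\ge l+1)\le\mathbb P_w(j_k\ge1)\,\mathbb P_w(j_k\ge l).$$
Summing over $l\ge1$, we find that $\mathbb E_w(j_k-1)_+\le(\mathbb E_wj_k)^2=(n/r)^2$. Hence $\mathbb E_wD\le n^2/r$. The added index lies in $\operatorname{supp}j$ with probability at most $(mn-n)/(mr-n)\le n/r$. Adding the two bounds proves (ii). ∎
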